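\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Am}{{\bf A}}\newcommand{\Bm}{{\bf B}}\newcommand{\Dm}{{\bf D}}
\newcommand{\Em}{{\bf E}}\newcommand{\Gm}{{\bf G}}\newcommand{\Id}{{\bf I}}
\newcommand{\Jm}{{\bf J}}\newcommand{\Km}{{\bf K}}\newcommand{\Lm}{{\bf L}}
\newcommand{\Mm}{{\bf M}}\newcommand{\Om}{{\bf O}}\newcommand{\Pm}{{\bf P}}
\newcommand{\Rm}{{\bf R}}\newcommand{\Sm}{{\bf S}}\newcommand{\Tm}{{\bf T}}
\newcommand{\Um}{{\bf U}}\newcommand{\Vm}{{\bf V}}\newcommand{\Wm}{{\bf W}}
\newcommand{\Xm}{{\bf X}}\newcommand{\Ym}{{\bf Y}}\newcommand{\Zm}{{\bf Z}}
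\newcommand{\ev}{{\bf e}}\newcommand{\gv}{{\bf g}}\newcommand{\sv}{{\bf s}}
\newcommand{\uv}{{\bf u}}\newcommand{\vv}{{\bf v}}\newcommand{\wv}{{\bf w}}
\newcommand{\xv}{{\bf x}}
\newcommand{\Del}{\bm\Delta}\newcommand{\sig}{\bm\sigma}
\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\RR}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\fro}[1]{\lVert#1\rVert_{\rm F}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Inverse of a Sum of Random Matrices with an Adaptive Diagonal:\\
Sharp Error Bounds and a Parisi Formula in the Two-Valued Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\c{C}akmak and Opper proved the approximation
$(\Om^\top\Am\Om+\Bm)^{-1}\approx(\Bm-z^\star\Id_N)^{-1}$ for test matrices with $N^q$ rank-one terms, when the Haar orthogonal matrix $\Om$ is independent of $\Am$, $\Bm$ and the test vectors. In the inference algorithms that motivate it, $\Bm$ is diagonal and is computed from $\Om$. We determine the worst-case cost of this dependence. Let $\Am$ be symmetric and $\Bm$ diagonal, both deterministic, with eigenvalues in a fixed compact subset of $(0,\infty)$ and eigenvalue variances bounded away from zero. Let $\Pi(\Bm)$ be the set of rearrangements of the diagonal of $\Bm$, and let $\Del$ be the approximation error, with $z^\star$ replaced by its finite-$N$ value.

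First, for \emph{every} deterministic symmetric test matrix $\Km$ and all large $N$, with probability exponentially close to one,
\[
c\,\fro{\Km}\le\max_{\Bm'\in\Pi(\Bm)}\tr\bigl(\Km\Del(\Bm')\bigr)\le C\,\fro{\Km}\;.
\]
Thus, for an adaptive diagonal, the anisotropic law ($q=0$) fails for every pair of test vectors, while the law for orthonormal test vectors survives for every $q\in(0,1]$. If the mutual information between $\Om$ and the diagonal is at most $m$, where $C\le m\le N$, the worst expected error has order $\sqrt{m/N}\,\fro{\Km}$.

Second, we find the exact constant when $\Bm$ takes two fixed values $d_1<d_2$ and the eigenvalue distributions converge. If $k\to\infty$ and $k=o(N)$, then
\[
\lim_{N\to\infty}\max_{\Bm'\in\Pi(\Bm)}\frac1{\sqrt k}\sum_{i\le k}\Del(\Bm')_{ii}
\overset{\rm a.s.}{=}\frac{\sqrt{2\tau^\star}}{(d_1-z^\star)^2}\,\mathcal P\;.
\]
Here $\tau^\star$ is the variance in the Gaussian law of \c{C}akmak and Opper, and $\mathcal P$ is the Parisi ground-state energy of a mixed $p$-spin glass whose mixture is determined by the contraction rate of their dynamics.

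The proofs combine a covariance formula that is uniform in the test matrix with a Gaussian comparison for exponentially many functions of one Haar matrix.
\end{abstract}

\section{Introduction}
This paper concerns the role of independence in the approximation
\begin{equation}\label{approx}
(\Om^\top\Am\Om+\Bm)^{-1}\approx(\Bm-z^\star\Id_N)^{-1}
\end{equation}
for positive definite $\Am,\Bm\in\RR^{N\times N}$ and a Haar orthogonal matrix $\Om$. Suppose that the spectra of $\Am$ and $\Bm$ stay in a compact subset of $(0,\infty)$ and have limiting distributions. \c{C}akmak and Opper \cite{CO} showed that the error in \eqref{approx}, tested against
\begin{equation}\label{testK}
\Km=\sum_{i=1}^{\lfloor N^q\rfloor}\lambda_i\uv_i\vv_i^\top,\qquad \norm{\uv_i}=\norm{\vv_i}=1,\quad \max_i|\lambda_i|=O(1),
\end{equation}
is $o(N^q)$ for every fixed $q\ge0$, with no orthogonality among the vectors. They also proved a Gaussian law for the error applied to one vector. Both theorems require $\Om$ to be independent of $\Bm$.

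The application given in \cite{CO} is iterative Bayesian inference \cite{CO18}, in which a diagonal $\Bm$ is updated again and again. An update that uses the matrix $\Om^\top\Am\Om$ makes $\Bm$ depend on $\Om$. Since a diagonal has $N$ parameters and $\Om$ has about $N^2/2$, one may hope that the theorems extend to this case. We find exactly how far they do. Our lower bounds use only rearrangements of a fixed diagonal, so they leave every spectral quantity in \cite{CO}, including $z^\star$, unchanged.

For independent summands, \eqref{approx} goes back to Pastur and Vasilchuk \cite{PV}, and local laws are given in \cite{Kargin,BES}. The closest results that allow dependence concern a Gaussian (GOE) matrix plus a diagonal one. Jekel, Sandhu and Shi \cite{JSS} control the diagonal of functions of the resolvent uniformly over the diagonal summand. Davies, Lee, Sandhu and Shi \cite{DLSS} obtain tighter control by chaining. These are upper bounds, and our Theorem~\ref{th:upper}(ii) carries their method over to the Haar model. Our contribution lies in the other direction: a matching lower bound for every test matrix (Theorem~\ref{th:lower}) and the exact size of the worst error in the intermediate range $0<q<1$ of \cite{CO} (Theorem~\ref{th:parisi}). We know of no earlier result of either kind for these test statistics.

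\subsection{Proof Strategy: A Gaussian Comparison Argument}
Fix $\Lambda>1$. Let $\mathcal S_\Lambda$ be the set of symmetric $N\times N$ matrices with spectrum in $[1/\Lambda,\Lambda]$, let $\mathcal D_\Lambda$ be its diagonal elements, and write $\phi_N\doteq\frac1N\tr$. For $\Am,\Bm\in\mathcal S_\Lambda$, the subordination equations
\begin{equation}\label{sub}
\phi_N\bigl((\Bm+\alpha\Id)^{-1}\bigr)=\phi_N\bigl((\Am+\beta\Id)^{-1}\bigr)=\frac1{\alpha+\beta}\doteq\chi
\end{equation}
have a unique positive solution (Lemma~\ref{l:sub}). We set
\begin{equation}\label{defs}
\begin{gathered}
\Mm\doteq\Om^\top\Am\Om,\qquad \Gm\doteq(\Mm+\Bm)^{-1},\qquad
\Rm\doteq(\Bm+\alpha\Id)^{-1},\qquad \widetilde\Rm\doteq(\Am+\beta\Id)^{-1},\\
\Del\doteq\Gm-\Rm,\qquad \Xm\doteq\Rm^{-1}\Del\Rm^{-1},\qquad
\Em_A\doteq\widetilde\Rm/\chi-\Id,\qquad \Em_B\doteq\Rm/\chi-\Id,\\
a\doteq\phi_N(\Em_A^2),\qquad b\doteq\phi_N(\Em_B^2),\qquad \rho\doteq ab,\qquad
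\tau\doteq\frac{a}{\chi^2(1-\rho)}\;.
\end{gathered}
\end{equation}
We write $\Del(\Bm)$ and $\Xm(\Bm)$ to show the dependence on $\Bm$. The traceless matrices $\Em_A,\Em_B$ and the rescaled error $\Xm$ are taken from \cite{CO}, except that our parameters involve no auxiliary Haar matrix. When the eigenvalue distributions converge, $(-\alpha,\rho,\tau)$ converges to the constants called $(z^\star,\rho,\tau)$ there. We denote these limits by $(z^\star,\rho^\star,\tau^\star)$.

Iterating the linear dynamics of \cite{CO} suggests the expansion
\begin{equation}\label{formal}
\tr(\Km\Xm)=\frac1\chi\sum_{p\ge0}\tr\Bigl(\Km\,\Om^\top\Em_A\Om\,\bigl(\Em_B\,\Om^\top\Em_A\Om\bigr)^p\Bigr)\;.
\end{equation}
If the diagonal entries of $\Em_B$ are regarded as spins, the $p$-th term is a random $p$-spin Hamiltonian. The worst diagonal should therefore be the ground state of a spin glass. We use \eqref{formal} only as motivation. The proof compares $\tr(\Km\Gm)$ directly with a Gaussian field, in two steps.

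The first step computes the covariance. Define
\begin{equation}\label{Phi}
\Phi(\Am,\Bm)\doteq\Em_A\otimes\Em_B,\qquad
\dot\Phi\doteq\frac{\rm d}{{\rm d}s}\Phi(\Am,\Bm+s\Km)\Big|_{s=0},
\end{equation}
with the inner product $\langle\Sm\otimes\Tm,\Sm'\otimes\Tm'\rangle\doteq\phi_N(\Sm^\top\Sm')\phi_N(\Tm^\top\Tm')$, so that $\norm\Phi^2=\rho$. Let primes refer to a second triple $(\Am',\Bm',\Km')$ with the same $\Om$. Proposition~\ref{p:cov} shows that $\Cov(\tr(\Km\Gm),\tr(\Km'\Gm'))$ is close to
\begin{equation}\label{Sigma}
\Sigma\doteq\frac{2\langle\dot\Phi,\dot\Phi'\rangle}{1-r}
+\frac{2\langle\dot\Phi,\Phi'\rangle\langle\Phi,\dot\Phi'\rangle}{(1-r)^2},\qquad r\doteq\langle\Phi,\Phi'\rangle,
\end{equation}
whatever the ranks of $\Km$ and $\Km'$.

The second step passes from covariances to a maximum over exponentially many diagonals, for which a central limit theorem would not suffice. As a function of $\Om$, the statistic $\tr(\Km\Gm)$ has gradient at most of order $\fro\Km$ and Hessian at most of order $\sigma_{\max}(\Km)$. For $e^{\ell N}$ diagonals and $\fro\Km=1$, Lemma~\ref{l:comp} turns this into a comparison error of order $\ell^{3/4}\sigma_{\max}(\Km)^{1/2}$. On a well-separated family, the Gaussian maximum has order $\ell^{1/2}$. Taking $\ell$ small gives a lower bound for every $\Km$. Taking $\sigma_{\max}(\Km)$ small gives the exact constant.

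\subsection{Main Results}
Throughout, $N\ge3$, the matrix $\Om$ is Haar orthogonal, and $c,C>0$ depend only on $\Lambda$.

\begin{assumption}\label{as}
The matrices $\Am\in\mathcal S_\Lambda$ and $\Bm\in\mathcal D_\Lambda$ are deterministic, and
\[
\phi_N(\Am^2)-\phi_N(\Am)^2\ge1/\Lambda,\qquad \phi_N(\Bm^2)-\phi_N(\Bm)^2\ge1/\Lambda\;.
\]
\end{assumption}
A condition of this kind is needed: if $\Am$ is scalar then $\Del=\bm0$, and if $\Bm$ is scalar there is nothing to rearrange. Let $\Pi(\Bm)$ be the set of diagonal matrices obtained by permuting the diagonal entries of $\Bm$. All scalars in \eqref{sub} and \eqref{defs} are constant on $\Pi(\Bm)$.

\begin{theorem}[Lower Bound]\label{th:lower}
Let Assumption~\ref{as} hold, let $\Km$ be deterministic and symmetric, and let $C\le m\le N$. There is a deterministic set $\mathcal B\subset\Pi(\Bm)$ with $|\mathcal B|\le e^m$ such that
\[
\PP\left(\max_{\Bm'\in\mathcal B}\tr\bigl(\Km\Del(\Bm')\bigr)\ge c\sqrt{\frac mN}\,\fro\Km\right)\ge1-e^{-cm}\;.
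\]
\end{theorem}

The maximizer takes at most $e^m$ values, so its mutual information with $\Om$ is at most $m$. The next theorem shows that the order in Theorem~\ref{th:lower} is optimal for every such $m$, and that information beyond $m=N$ does not increase the order of the error of a diagonal matrix.

\begin{theorem}[Matching Upper Bounds]\label{th:upper}
\begin{enumerate}
\item[(i)] Let $\Am,\Bm\in\mathcal S_\Lambda$ and $\Km$ be random, with $\fro\Km\le1$. If the mutual information between $\Om$ and $(\Am,\Bm,\Km)$ is at most $m$, then $\EE|\tr(\Km\Del)|\le C\sqrt{(1+m)/N}$.
\item[(ii)] Let $\Am\in\mathcal S_\Lambda$ and $\Km$ be deterministic. With probability at least $1-e^{-N}$,
\[
\sup_{\Bm\in\mathcal D_\Lambda}\bigl|\tr(\Km\Del(\Bm))\bigr|\le C\fro\Km
\qquad\text{and}\qquad
\sup_{\Bm\in\mathcal D_\Lambda}\sum_{i\le N}\Del(\Bm)_{ii}^2\le C\;.
\]
\end{enumerate}
\end{theorem}

In the inference problem, the entries $\Gm_{ii}$ are marginal variances. However the diagonal is chosen in $\mathcal D_\Lambda$, at most $C/\epsilon^2$ of them are misestimated by more than $\epsilon$. Conversely, under Assumption~\ref{as}, any prescribed $k$ of them can be given an average error of at least $c/\sqrt k$. For the test matrices of \cite{CO} we obtain a necessary and sufficient condition.

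\begin{corollary}[Adaptive Deterministic Equivalent Law]\label{cor}
Let Assumption~\ref{as} hold, let the eigenvalue distributions of $\Am$ and $\Bm$ converge, and let $\Km$ in \eqref{testK} be deterministic. Then
\[
\lim_{N\to\infty}\frac1{N^q}\max_{\Bm'\in\Pi(\Bm)}
\Bigl|\tr\Bigl(\Km\bigl[(\Om^\top\Am\Om+\Bm')^{-1}-(\Bm'-z^\star\Id)^{-1}\bigr]\Bigr)\Bigr|\overset{\rm a.s.}{=}0
\]
if and only if $\fro{\Km+\Km^\top}=o(N^q)$.
\end{corollary}

The condition holds if $0<q\le1$ and the $\uv_i$ are orthonormal. It fails for $q=0$ and every $\Km=\uv\vv^\top$, since $\fro{\uv\vv^\top+\vv\uv^\top}\ge\sqrt2$. By repeating one vector, it can also fail for any $q$, so the freedom from orthogonality in \cite{CO} is lost. The Gaussian law \cite[Theorem~2]{CO} does not extend either, because for $\uv=\ev_1$ it would imply $\Del_{11}\to0$.

We turn to the exact constant. For $\kappa\in(0,1)$, let $H_\kappa$ be a centered Gaussian process on the sphere of radius $\sqrt N$ in $\RR^N$ with
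\[
\EE[H_\kappa(\sig)H_\kappa(\sig')]=N\xi_\kappa(\sig^\top\sig'/N),\qquad
\xi_\kappa(x)\doteq\frac{1-\kappa}{1-\kappa x}=(1-\kappa)\sum_{p\ge0}\kappa^px^p\;.
\]
This is a mixed $p$-spin Hamiltonian. For nondecreasing integrable $\gamma:[0,1)\to[0,\infty)$, let $\Psi_\gamma$ solve the Parisi equation
\[
\partial_t\Psi+\tfrac12\xi_\kappa''(t)\bigl(\partial_x^2\Psi+\gamma(t)(\partial_x\Psi)^2\bigr)=0,\qquad \Psi(1,x)=|x|\;.
\]
With $g\sim\mathcal N(0,1)$, define
\begin{align}
e_\kappa(\zeta)&\doteq\inf_\gamma\left\{\EE\,\Psi_\gamma\bigl(0,\zeta+\sqrt{\kappa(1-\kappa)}\,g\bigr)-\frac12\int_0^1t\,\xi_\kappa''(t)\gamma(t)\,{\rm d}t\right\},\label{ekappa}\\
\mathcal P(\kappa,\mu)&\doteq\inf_{\zeta\in\RR}\{e_\kappa(\zeta)-\zeta\mu\}\;.\nonumber
\end{align}
For $\Bm'\in\Pi(\Bm)$, let $\sig(\Bm')$ be the diagonal of $\Em_{B'}/\sqrt b$, which has norm $\sqrt N$.

\begin{theorem}[Parisi Law]\label{th:parisi}
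Let Assumption~\ref{as} hold. Let $\Km$ be deterministic and symmetric with $\fro\Km=1$, and put
\[
\varepsilon\doteq N^{-1/4}+\sigma_{\max}(\Km)+N^{-1/2}\sum_{i\le N}|\Km_{ii}|,\qquad
\ell\doteq\frac1N\log|\Pi(\Bm)|\le\log N\;.
\]
\begin{enumerate}
\item[(i)] We have
\[
\left|\,\EE\max_{\Bm'\in\Pi(\Bm)}\tr\bigl(\Km\Xm(\Bm')\bigr)-\frac{\sqrt{2\tau}}N\,\EE\max_{\Bm'\in\Pi(\Bm)}H_\rho\bigl(\sig(\Bm')\bigr)\right|\le C(1+\ell)^{3/4}\sqrt\varepsilon\;.
\]
\item[(ii)] Suppose also that the eigenvalue distribution of $\Am$ converges, that $\Bm$ takes only two fixed values $d_1<d_2$, and that the fraction of entries equal to $d_1$ tends to $(1+\mu)/2\in(0,1)$. Put $\kappa\doteq\rho^\star/(1-\mu^2+\mu^2\rho^\star)$. If $\varepsilon\to0$, then
\begin{equation}\label{parisi1}
\lim_{N\to\infty}\max_{\Bm'\in\Pi(\Bm)}\tr\bigl(\Km\Xm(\Bm')\bigr)\overset{\rm a.s.}{=}\sqrt{2\tau^\star}\,\mathcal P(\kappa,\mu)\;.
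\end{equation}
If $k\to\infty$ and $k=o(N)$, then
\begin{equation}\label{parisi2}
\lim_{N\to\infty}\max_{\Bm'\in\Pi(\Bm)}\frac1{\sqrt k}\sum_{i\le k}\Del(\Bm')_{ii}\overset{\rm a.s.}{=}\frac{\sqrt{2\tau^\star}}{(d_1-z^\star)^2}\,\mathcal P(\kappa,\mu)\;.
\end{equation}
\end{enumerate}
\end{theorem}

If $\Km$ is proportional to a projection of rank $\lfloor N^q\rfloor$ with $0<q<1$, then $\varepsilon$ decays as a power of $N$. The error in (i) then vanishes for every $\Bm$ in Assumption~\ref{as}, and the limit \eqref{parisi1} depends neither on $q$ nor on the subspace. In the balanced case $\mu=0$, the mixture parameter $\kappa$ is exactly the contraction rate of the dynamics in \cite{CO}.

\subsection{Organization}
Section~\ref{s:main} derives all the results above from the covariance formula, which is proved in Section~\ref{s:cov}. Section~\ref{s:out} lists what remains open. The appendices contain the proofs of two lemmas, one on the subordination equations and one on constrained ground states.

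\subsection{Notations}
We abbreviate $\Id_N$ to $\Id$ and write $\sigma_{\max}$ for the operator norm. For vectors, $\langle\xv,\xv'\rangle\doteq\xv^\top\xv'/N$ and $\norm\xv$ is the Euclidean norm. For tensors, $\norm\cdot$ is the norm of the inner product defined after \eqref{Phi}. A matrix is $O(\delta)$ if its operator norm is at most $C\delta$. It is $O_\phi(\delta)$ if its Frobenius norm is at most $C\delta\sqrt N$, which is weaker. Logarithms are natural.

\section{The Proofs of the Main Results}\label{s:main}
We first collect the deterministic facts about \eqref{sub}. With
\[
h_\Bm(x)\doteq\frac1{\phi_N((\Bm+x\Id)^{-1})}-x,\qquad x>0,
\]
these equations read $\beta=h_\Bm(\alpha)$ and $\alpha=h_\Am(\beta)$. Differentiation gives $a=h_\Am'(\beta)$ and $b=h_\Bm'(\alpha)$.

\begin{lemma}\label{l:sub}
Let $\Am,\Bm\in\mathcal S_\Lambda$.
\begin{enumerate}
\item[(i)] The equations \eqref{sub} have a unique positive solution. It is smooth in $(\Am,\Bm)$, lies in $[1/\Lambda,\Lambda]^2$, and satisfies $\rho\le1-c$. A pair in $[1/\Lambda,\Lambda]^2$ that solves \eqref{sub} up to errors $\delta$ is within $C\delta$ of it.
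\item[(ii)] Let $\Km$ be symmetric, and let dots denote derivatives along $\Bm+s\Km$ at $s=0$. Then
\begin{equation}\label{dots}
\dot\beta=\frac{\phi_N(\Rm^2\Km)}{\chi^2(1-\rho)},\qquad \dot\alpha=a\dot\beta,\qquad
\dot\Phi=-\frac1\chi\,\Em_A\otimes(\Rm\Km\Rm)+\phi_N(\Rm^2\Km)\,\Xi,
\end{equation}
where $\Xi$ does not depend on $\Km$ and $\norm\Xi\le C$. If $\fro\Km\le1$, then $\norm{\dot\Phi}+\norm{\ddot\Phi}\le CN^{-1/2}$.
\item[(iii)] If the eigenvalue distributions converge, then $(-\alpha,\rho,\tau)$ converges to the constants $(z^\star,\rho^\star,\tau^\star)$ of \cite{CO}.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{a:sub}.

\subsection{Concentration and the Covariance Formula}
For a deterministic $\Am$, choose a reflection $\Jm$ that commutes with $\Am$. The map $\Om\mapsto\Jm\Om$ exchanges the two components of the orthogonal group and does not change $\Mm$. We may therefore take $\Om$ to be Haar on ${\rm SO}(N)$.

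For skew-symmetric $\Zm$, put $\partial_\Zm f(\Om)\doteq\frac{\rm d}{{\rm d}s}f(\Om e^{s\Zm})|_{s=0}$. The symbol $\sum_\Zm$ denotes the sum over $\Zm=\ev_i\ev_j^\top-\ev_j\ev_i^\top$ with $i<j$. In the bi-invariant metric that makes this basis orthonormal, ${\rm SO}(N)$ has Ricci curvature $(N-2)/2$ \cite[Appendix~F]{AGZ}. Let $\mathcal L\doteq\sum_\Zm\partial_\Zm^2$ be the Laplacian. We use two consequences of the Bakry--\'Emery criterion \cite{BGL}: if $f$ is $L$-Lipschitz, then
\begin{align}
&e^{s\mathcal L}f\ \text{ is }\ Le^{-(N-2)s/2}\text{-Lipschitz for all }s\ge0,\label{BE}\\
&\EE\, e^{\lambda(f-\EE f)}\le e^{\lambda^2L^2/(N-2)}\quad\text{for all }\lambda\in\RR\;.\label{conc}
\end{align}
By \eqref{conc}, $\PP(f-\EE f\ge x)\le e^{-cNx^2/L^2}$. Moreover, any $n\ge2$ functions that are $L$-Lipschitz satisfy
\begin{equation}\label{maxineq}
\EE\max_{i\le n}|f_i-\EE f_i|\le CL\sqrt{(\log n)/N}\;.
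\end{equation}

Call $\Wm$ a \emph{word} if it is a sum of boundedly many products of boundedly many factors, each of which is $\Mm$, $\Mm'$, $\Gm$, $\Gm'$ or a deterministic $O(1)$ matrix. We have
\begin{equation}\label{der}
\partial_\Zm\Mm=\Mm\Zm-\Zm\Mm,\qquad \partial_\Zm\Gm=-\Gm(\Mm\Zm-\Zm\Mm)\Gm\;.
\end{equation}
Hence, by the Cauchy--Schwarz inequality for the trace, every word and every deterministic $\Km$ satisfy
\begin{equation}\label{lip}
|\partial_\Zm\tr(\Km\Wm)|\le C\fro\Km\fro\Zm,\qquad
|\partial_\Ym\partial_\Zm\tr(\Km\Wm)|\le C\sigma_{\max}(\Km)\fro\Ym\fro\Zm\;.
\end{equation}

\begin{proposition}\label{p:cov}
Let $\Am,\Bm,\Am',\Bm'\in\mathcal S_\Lambda$ and the symmetric matrices $\Km,\Km'$ be deterministic, and let $\Om$ be Haar on ${\rm SO}(N)$. Then $\EE\Del=O(1/N)$ and, with $\Sigma$ as in \eqref{Sigma},
\[
\bigl|\Cov\bigl(\tr(\Km\Gm),\tr(\Km'\Gm')\bigr)-\Sigma\bigr|\le CN^{-5/4}\fro\Km\fro{\Km'}\;.
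\]
\end{proposition}
The proof is given in Section~\ref{s:cov}. The first assertion implies, for any deterministic $\Km$,
\begin{equation}\label{bias}
|\EE\tr(\Km\Del)|\le CN^{-1/2}\fro\Km\;.
\end{equation}

\subsection{The Gaussian Comparison}
The next lemma combines Chatterjee's quantitative Sudakov--Fernique argument \cite{Ch05} with Stein kernels, as Nourdin, Peccati and Viens \cite{NPV} did on Wiener space. The kernel is controlled through the Hessian, as in second-order Poincar\'e inequalities \cite{Ch09}.

\begin{lemma}\label{l:comp}
Let $f_1,\dots,f_n$ be smooth centered functions on ${\rm SO}(N)$, where $2\le n\le e^{\ell N}$. Assume that
$|\partial_\Zm f_i|\le C\fro\Zm$ and $|\partial_\Ym\partial_\Zm f_i|\le L\fro\Ym\fro\Zm$ for all skew-symmetric $\Ym,\Zm$. Let $(g_i)$ be a centered Gaussian vector with $|\EE f_if_j-\EE g_ig_j|\le\delta/N$ for all $i,j$. Then
\[
\bigl|\EE\max_if_i-\EE\max_ig_i\bigr|\le C\sqrt{\ell\,\bigl(\delta+L\sqrt\ell\,\bigr)}\;.
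\]
\end{lemma}
\begin{proof}
Put $w_j\doteq\int_0^\infty e^{s\mathcal L}f_j\,{\rm d}s$, so that $-\mathcal Lw_j=f_j$, and put
$\Gamma_{ij}\doteq\sum_\Zm\partial_\Zm f_i\,\partial_\Zm w_j$. Integration by parts gives, for smooth $\varphi:\RR^n\to\RR$,
\begin{equation}\label{stein}
\EE[f_j\varphi(f)]=\sum_i\EE[\Gamma_{ij}\,\partial_i\varphi(f)]\;.
\end{equation}
In particular, $\EE\Gamma_{ij}=\EE f_if_j$. Right translations are isometries, so $\partial_\Zm$ commutes with $e^{s\mathcal L}$. Applying \eqref{BE} to $f_j$ and to $\partial_\Zm f_j$ yields
\[
|\partial_\Zm w_j|\le\frac CN\fro\Zm,\qquad |\partial_\Ym\partial_\Zm w_j|\le\frac{CL}N\fro\Ym\fro\Zm\;.
\]
Each of the two terms in $\partial_\Ym\Gamma_{ij}$ is a second derivative of one function, evaluated on $\Ym$ and the gradient of the other. Thus $\Gamma_{ij}$ is $(CL/N)$-Lipschitz, and \eqref{maxineq} gives
\[
D\doteq\EE\max_{i,j}|\Gamma_{ij}-\EE g_ig_j|\le\frac{\delta+CL\sqrt\ell}N\;.
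\]
Take $g$ independent of $f$, and let $F(x)\doteq\lambda^{-1}\log\sum_ie^{\lambda x_i}$ with $\lambda>0$. Then $0\le F(x)-\max_ix_i\le\ell N/\lambda$ and $\sum_{i,j}|\partial_i\partial_jF|\le2\lambda$. For $y_s\doteq\sqrt s\,f+\sqrt{1-s}\,g$, identity \eqref{stein} and Gaussian integration by parts give
\[
\left|\frac{\rm d}{{\rm d}s}\EE F(y_s)\right|
=\frac12\Bigl|\sum_{i,j}\EE\bigl[\partial_i\partial_jF(y_s)(\Gamma_{ij}-\EE g_ig_j)\bigr]\Bigr|\le\lambda D\;.
\]
The expected maxima therefore differ by at most $\lambda D+\ell N/\lambda$. Optimizing over $\lambda$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}
We may assume that $\fro\Km=1$. The map $x\mapsto1/(x+\alpha)$ is bi-Lipschitz on $[1/\Lambda,\Lambda]$, and the same holds with $\beta$. Assumption~\ref{as} therefore gives $a,b,\rho\ge c$. We need many rearrangements that are nearly orthogonal and on which $\dot\Phi$ does not degenerate.

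\begin{lemma}\label{l:pack}
For $N\ge C$ there are at least $e^{cN}$ matrices $\Bm_i\in\Pi(\Bm)$ whose tensors \eqref{Phi} satisfy
\[
\norm{\dot\Phi_i}^2\ge c/N,\qquad |\langle\Phi_i,\Phi_j\rangle|\le\rho/4\quad(i\ne j)\;.
\]
\end{lemma}
\begin{proof}
For symmetric $\Lm$, let $Q(\Lm)$ be the squared norm of the derivative of $\Phi$ along $\Bm+s\Lm$. This is a quadratic form, and $Q(\Lm)\le C\phi_N(\Lm^2)$ by \eqref{dots}.

We first show that $Q(\Id)\ge c$. If $x_1,\dots,x_N$ are the diagonal entries of $\Rm$, then
\[
h_\Bm''(\alpha)=-\frac{2}{\chi^3}\bigl(\phi_N(\Rm^3)\phi_N(\Rm)-\phi_N(\Rm^2)^2\bigr)
=-\frac1{\chi^3N^2}\sum_{i,j}x_ix_j(x_i-x_j)^2\le-c\;.
\]
Likewise $h_\Am''(\beta)\le0$. Along $\Bm+s\Id$ we have $\rho=h_\Am'(\beta)h_\Bm'(\alpha+s)$, and $\dot\alpha,\dot\beta\ge0$ by \eqref{dots}. Hence
$2\langle\Phi,\dot\Phi\rangle=\dot\rho\le a\,h_\Bm''(\alpha)\le-c$. Since $\norm\Phi\le1$, this gives $Q(\Id)\ge c$.

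Let $\Pm$ be a uniformly random signed permutation matrix. Then $\Pm\Bm\Pm^\top$ is uniform on $\Pi(\Bm)$, and at this matrix $\norm{\dot\Phi}^2=Q(\Pm^\top\Km\Pm)$. Put $\Km_0\doteq\Km-\phi_N(\Km)\Id$ and $\Lm\doteq\Pm^\top\Km_0\Pm$. Since $\EE\Lm=\bm0$,
\[
\EE\,Q(\Pm^\top\Km\Pm)=\phi_N(\Km)^2Q(\Id)+\EE\,Q(\Lm)\;.
\]
By \eqref{dots}, $Q(\Lm)\ge c\,\phi_N(\Km_0^2)-C\phi_N(\Rm^2\Lm)^2$. The variance formula for a randomly permuted sum gives
\[
\EE\,\phi_N(\Rm^2\Lm)^2=\frac1{N^2(N-1)}\sum_i\bigl(x_i^2-\phi_N(\Rm^2)\bigr)^2\sum_j(\Km_0)_{jj}^2\le\frac CN\,\phi_N(\Km_0^2)\;.
\]
For $N\ge C$ we conclude that $\EE\,Q(\Pm^\top\Km\Pm)\ge c\,\phi_N(\Km^2)=c/N$. Since $Q(\Pm^\top\Km\Pm)\le C/N$ always, at least a fraction $c$ of $\Pi(\Bm)$ satisfies $\norm{\dot\Phi}^2\ge c/N$.

Now fix $\Bm'\in\Pi(\Bm)$. As a function of a uniform permutation defining $\Bm''$, the overlap $\langle\Phi',\Phi''\rangle=a\,\phi_N(\Em_{B'}\Em_{B''})$ has mean zero. A transposition changes it by at most $C/N$. By Azuma's inequality on the symmetric group \cite{Maurey}, its modulus exceeds $\rho/4$ on at most a fraction $2e^{-cN}$ of $\Pi(\Bm)$. A greedy selection among the matrices of the previous paragraph proves the lemma.
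\end{proof}

Let $\delta>0$ be a small constant, chosen below, and let $\mathcal B$ consist of $n\doteq\lceil e^{\delta m}\rceil$ of these matrices. For small $\delta$ and $1/\delta\le m\le N$ this is possible, and $\delta m\le\log n\le2\delta m\le m$. Let $\Sigma_{ij}$ be \eqref{Sigma} for $(\Am,\Bm_i,\Km)$ and $(\Am,\Bm_j,\Km)$.

Let $T_{p,i}$ be the derivative of $\Phi^{\otimes p}$ along $\Bm_i+s\Km$. With $r_{ij}\doteq\langle\Phi_i,\Phi_j\rangle$, we have
\begin{equation}\label{Tp}
\langle T_{p,i},T_{p,j}\rangle=p\,r_{ij}^{p-1}\langle\dot\Phi_i,\dot\Phi_j\rangle+p(p-1)r_{ij}^{p-2}\langle\dot\Phi_i,\Phi_j\rangle\langle\Phi_i,\dot\Phi_j\rangle\;.
\end{equation}
Summing the geometric series gives $\Sigma_{ij}=\sum_{p\ge1}\frac2p\langle T_{p,i},T_{p,j}\rangle$. Thus $(\Sigma_{ij})$ is the covariance of a centered Gaussian vector $(g_i)$. The term $p=3$ alone separates its coordinates. Indeed, \eqref{Tp} and Lemma~\ref{l:pack} give $\norm{T_{3,i}}^2\ge3\rho^2\norm{\dot\Phi_i}^2$ and, for $i\ne j$,
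\[
|\langle T_{3,i},T_{3,j}\rangle|\le\Bigl(\frac3{16}+\frac32\Bigr)\rho^2\norm{\dot\Phi_i}\norm{\dot\Phi_j}\le\frac9{16}\norm{T_{3,i}}\norm{T_{3,j}}\;.
\]
Hence $\EE(g_i-g_j)^2\ge\frac23\norm{T_{3,i}-T_{3,j}}^2\ge c/N$. Sudakov's minoration \cite[Section~7.4]{Ver} now gives $\EE\max_ig_i\ge c\sqrt{(\log n)/N}$.

Apply Lemma~\ref{l:comp} to the centered versions $f_i$ of $\tr(\Km\Del(\Bm_i))$. Its hypotheses follow from \eqref{lip}, the bound $\sigma_{\max}(\Km)\le1$, and Proposition~\ref{p:cov}. We obtain, with constants independent of $\delta$,
\[
\EE\max_if_i\ge\sqrt{\frac{\log n}N}\,\Bigl(c-C\bigl(N^{-1/4}+\sqrt\delta\,\bigr)^{1/2}\Bigr)\;.
\]
Fix $\delta$ so small that the bracket is at least $c/2$ for large $N$. For $C\le m\le N$ the bias \eqref{bias} can be absorbed, so $\EE\max_i\tr(\Km\Del(\Bm_i))\ge c\sqrt{m/N}$. This maximum is $C$-Lipschitz in $\Om$. By \eqref{conc}, it is below half its mean with probability at most $e^{-cm}$. \qed

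\begin{remark}[An Explicit Counterexample]\normalfont
A single reweighting step already breaks the anisotropic law. Take $\Am,\Bm$ as in Theorem~\ref{th:parisi}(ii), and put $\xv\doteq\Gm\ev_1$. Fix $\lfloor cN\rfloor$ disjoint pairs $(i,j)$ of indices other than $1$, with $\Bm_{ii}=d_2$ and $\Bm_{jj}=d_1$. Form $\Bm'$ by exchanging the two entries of each pair for which $x_i^2>x_j^2$. The variational formula for an inverse gives
\[
\Gm'_{11}\ge2x_1-\xv^\top(\Mm+\Bm')\xv=\Gm_{11}+(d_2-d_1)\sum_{(i,j)}(x_i^2-x_j^2)_+\;.
\]
By \cite[Theorem~2]{CO}, $\xv$ is within $o(1)$ of $\Rm_{11}(\ev_1+\sqrt{\tau^\star/N}\,\Rm\gv)$ for a standard Gaussian vector $\gv$. So $\Gm_{11}-\Rm_{11}\to0$, while the sum stays bounded away from zero by the law of large numbers. Since $\Rm'_{11}=\Rm_{11}$, we get $\liminf\Del(\Bm')_{11}>0$ almost surely.
\end{remark}

\subsection{Proof of Theorem~\ref{th:upper} and Corollary~\ref{cor}}
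For (i) we follow Russo and Zou \cite{RZ}. For each deterministic value of $(\Am,\Bm,\Km)$ and each $\lambda>0$, the bounds \eqref{conc}, \eqref{lip} and \eqref{bias} give
$\EE e^{\lambda|\tr(\Km\Del)|}\le2\exp(C\lambda N^{-1/2}+C\lambda^2/N)$.
The same bound holds under the product of the laws of $\Om$ and $(\Am,\Bm,\Km)$. The Donsker--Varadhan inequality then gives, under the joint law,
\[
\lambda\,\EE|\tr(\Km\Del)|\le m+\log2+C\lambda N^{-1/2}+C\lambda^2/N\;.
\]
Take $\lambda=\sqrt{N(1+m)}$.

For (ii), let $\fro\Km=1$ and let $f_\Bm$ be the centered version of $\tr(\Km\Gm)$. We have $\Gm-\Gm'=\Gm(\Bm'-\Bm)\Gm'$. By \eqref{lip} and \eqref{conc}, the increment $f_\Bm-f_{\Bm'}$ is therefore sub-Gaussian with parameter $CN^{-1/2}\sigma_{\max}(\Bm-\Bm')$. For $x\le\Lambda$, the cube $\mathcal D_\Lambda$ is covered by $(2\Lambda/x)^N$ balls of radius $x$ in this norm. Dudley's inequality \cite[Section~8.1]{Ver} and \eqref{bias} yield
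\[
\EE\sup_{\Bm\in\mathcal D_\Lambda}|\tr(\Km\Del(\Bm))|\le\frac C{\sqrt N}\left(1+\int_0^\Lambda\sqrt{N\log(2\Lambda/x)}\,{\rm d}x\right)\le C\;.
\]
The supremum is $C$-Lipschitz, so it exceeds a larger constant with probability at most $e^{-4N}$. Apply this to $\Km$ and to all matrices $\diag(\wv)$, where $\wv$ runs over a $\frac12$-net of the unit sphere with at most $5^N$ points. A union bound proves both claims in (ii).

For Corollary~\ref{cor}, replacing $z^\star$ by $-\alpha$ changes the normalized trace by $O(|\alpha+z^\star|)=o(1)$, uniformly in $\Bm'$. Since $\Del$ is symmetric, $\Km$ may be replaced by $(\Km+\Km^\top)/2$. The claim follows from Theorem~\ref{th:lower} with $m=N$, part (ii) above, and the Borel--Cantelli lemma. \qed

\subsection{Proof of Theorem~\ref{th:parisi}}
For $\Bm'\in\Pi(\Bm)$ we have $\tr(\Km\Xm(\Bm'))=\tr(\Km'\Del(\Bm'))$, where $\Km'\doteq\Rm'^{-1}\Km\Rm'^{-1}$. Here $\fro{\Km'}\le C$ and $\sigma_{\max}(\Km')\le C\varepsilon$. Let $f_{\Bm'}$ be the centered version of this statistic. By \eqref{dots}, the derivative of $\Phi$ along $\Bm'+s\Km'$ is
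\[
\dot\Phi'=-\frac1\chi\,\Em_A\otimes\Km+\phi_N(\Km)\,\Xi'\;.
\]
Every diagonal $\Dm=O(1)$ satisfies $|\phi_N(\Km\Dm)|\le C\varepsilon N^{-1/2}$, and $\varepsilon\le3$. For $\Bm',\Bm''\in\Pi(\Bm)$, it follows that
\[
\langle\dot\Phi',\Phi''\rangle=O(\varepsilon N^{-1/2}),\qquad
\langle\dot\Phi',\dot\Phi''\rangle=\frac a{\chi^2N}+O(\varepsilon/N),\qquad
\langle\Phi',\Phi''\rangle=\rho\,\langle\sig(\Bm'),\sig(\Bm'')\rangle\;.
\]
Since $a/\chi^2=\tau(1-\rho)$, Proposition~\ref{p:cov} gives
\begin{equation}\label{spincov}
\EE f_{\Bm'}f_{\Bm''}=\frac{2\tau}N\,\xi_\rho\bigl(\langle\sig(\Bm'),\sig(\Bm'')\rangle\bigr)+O(\varepsilon/N)\;.
\end{equation}
Lemma~\ref{l:comp}, with $\delta=L=C\varepsilon$, and \eqref{bias} prove (i).

For (ii), encode $\Bm'$ by $\sv'\in\{\pm1\}^N$, with $s_i'=1$ exactly when $\Bm'_{ii}=d_1$. The magnetization $\mu_N\doteq\frac1N\sum_is_i'$ is constant on $\Pi(\Bm)$ and tends to $\mu$. Since $\Em_{B'}$ is traceless, the entries of $\sig(\Bm')$ are $(s_i'-\mu_N)/\sqrt{1-\mu_N^2}$. Substitution gives
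\[
\xi_\rho\bigl(\langle\sig(\Bm'),\sig(\Bm'')\rangle\bigr)=\xi_{\kappa_N}(\langle\sv',\sv''\rangle),\qquad
\kappa_N\doteq\frac\rho{1-\mu_N^2+\mu_N^2\rho}\longrightarrow\kappa\in(0,1)\;.
\]
If $\varepsilon\to0$, then \eqref{spincov} agrees with the covariance of $\sqrt{2\tau^\star}H_\kappa(\sv)/N$ up to a uniform error $o(1/N)$. The maximum of this Ising Hamiltonian is given by the following lemma, proved in Appendix~\ref{a:gs}.

\begin{lemma}\label{l:gs}
Let $\kappa\in(0,1)$, let $\mu_N\to\mu\in(-1,1)$ with $N(1+\mu_N)/2$ an integer, and let $0\le k=o(N)$. Let $S_N$ be the set of $\sv\in\{\pm1\}^N$ with magnetization $\mu_N$ and $s_1=\dots=s_k=1$. Then
$\frac1N\EE\max_{S_N}H_\kappa\to\mathcal P(\kappa,\mu)$. In particular, $\mathcal P(\kappa,\mu)\ge0$.
\end{lemma}

Lemma~\ref{l:comp} with $\ell=\log2$, together with \eqref{bias} and Lemma~\ref{l:gs}, gives
\begin{equation}\label{meanlimit}
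\EE\max_{\sv'\in S_N}\tr(\Km\Xm(\Bm'))=\sqrt{2\tau^\star}\,\mathcal P(\kappa,\mu)+O(\sqrt\varepsilon)+o(1),
\end{equation}
where the $o(1)$ does not depend on $\Km$. With $k=0$, this is \eqref{parisi1} in expectation.

For \eqref{parisi2}, put $v_j\doteq(d_j+\alpha)^{-2}$, so that $v_1>v_2$. For $\wv\in\{v_1,v_2\}^k$, let $\Km_\wv\doteq k^{-1/2}\diag(\wv,\bm0)$. The statistic in \eqref{parisi2} equals $\tr(\Km_\wv\Xm(\Bm'))$, where $\wv$ is determined by the first $k$ entries of $\Bm'$. We have $\fro{\Km_\wv}\le v_1$, with equality when all entries of $\wv$ are $v_1$. The normalized matrix $\Km_\wv/\fro{\Km_\wv}$ has
\[
\varepsilon\le N^{-1/4}+Ck^{-1/2}+\sqrt{k/N}\longrightarrow0\;.
\]
Restricting to $s_1'=\dots=s_k'=1$ in \eqref{meanlimit} shows that the expected maximum is at least $v_1\sqrt{2\tau^\star}\mathcal P(\kappa,\mu)+o(1)$. For the reverse bound, let $F_\wv\doteq\max_{\Bm'\in\Pi(\Bm)}\tr(\Km_\wv\Xm(\Bm'))$. These $2^k$ functions are $C$-Lipschitz. By \eqref{maxineq}, and \eqref{meanlimit} with no coordinate fixed,
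\[
\EE\max_\wv F_\wv\le\max_\wv\EE F_\wv+C\sqrt{k/N}\le v_1\sqrt{2\tau^\star}\,\mathcal P(\kappa,\mu)+o(1)\;.
\]
Since $v_1\to(d_1-z^\star)^{-2}$, this proves \eqref{parisi2} in expectation.

The maxima in \eqref{parisi1} and \eqref{parisi2} are $C$-Lipschitz in $\Om$. Almost sure convergence follows from \eqref{conc} and the Borel--Cantelli lemma. \qed

\section{Proof of Proposition~\ref{p:cov}}\label{s:cov}
Limiting covariances of traces of polynomials in this model are described by real second-order freeness \cite{MP}. Here we need an error that is small relative to $\fro\Km\fro{\Km'}/N$ even for matrices of rank one. We obtain it from the invariance identities of Haar measure, which were applied to this model in \cite{PV,Kargin}. The estimate of the mean in Section~\ref{s:mean} follows their method and is included for completeness.

We use the \emph{mirror symmetry} $(\Am,\Bm,\Om)\mapsto(\Bm,\Am,\Om^\top)$, applied to both pairs of matrices. It exchanges $\alpha$ with $\beta$ and $\Rm$ with $\widetilde\Rm$, and it replaces $\Gm$ by $\widetilde\Gm\doteq\Om\Gm\Om^\top$. A tilde always denotes the mirror image.

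\subsection{The Invariance Identity and the Mean}\label{s:mean}
By \eqref{conc} and \eqref{lip}, every word satisfies
\begin{equation}\label{L4}
\norm{\tr(\Km\Wm)-\EE\tr(\Km\Wm)}_{L^4}\le CN^{-1/2}\fro\Km,\qquad
\norm{\phi_N(\Wm)-\EE\phi_N(\Wm)}_{L^4}\le C/N\;.
\end{equation}
For a smooth matrix-valued function $\Wm$ of $\Om$, put $\mathsf D\Wm\doteq\frac1N\sum_\Zm\Zm\,\partial_\Zm\Wm$. Invariance of Haar measure gives $\EE\,\mathsf D\Wm=\bm0$. From $\sum_\Zm\Zm\Tm\Zm=\Tm^\top-\tr(\Tm)\Id$ and \eqref{der}, we find for every matrix $\Ym$
\begin{align}
\frac1N\sum_\Zm\Zm\Ym\,\partial_\Zm\Gm
&=\phi_N(\Ym\Gm\Mm)\Gm-\phi_N(\Ym\Gm)\Mm\Gm+\frac1N\Wm_\Ym\label{SD1}\\
&=\phi_N(\Ym\Gm)\Rm^{-1}\Del-\phi_N(\Ym\Del\Rm^{-1})\Gm+\frac1N\Wm_\Ym,\label{SD2}
\end{align}
where $\Wm_\Ym\doteq(\Gm\Ym^\top\Mm-\Mm\Gm\Ym^\top)\Gm$. For the second line, replace $\Mm$ by $\Mm-\alpha\Id$ in the first two terms, which does not change their sum, and use
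\begin{equation}\label{shift}
(\Mm-\alpha\Id)\Gm=-\Rm^{-1}\Del,\qquad \Gm(\Mm-\alpha\Id)=-\Del\Rm^{-1}\;.
\end{equation}

Define $\bar\chi\doteq\EE\phi_N(\Gm)$, $\bar\alpha\doteq\EE\phi_N(\Gm\Mm)/\bar\chi$ and $\bar\beta\doteq\EE\phi_N(\Gm\Bm)/\bar\chi$. Then $\bar\alpha,\bar\beta\in[1/\Lambda,\Lambda]$ and $\bar\alpha+\bar\beta=1/\bar\chi$. Take the expectation of \eqref{SD1} with $\Ym=\Id$. Using \eqref{L4} and $\Mm\Gm=\Id-\Bm\Gm$, we get
\[
\EE\Gm=(\Bm+\bar\alpha\Id)^{-1}+O(1/N),\qquad \EE\widetilde\Gm=(\Am+\bar\beta\Id)^{-1}+O(1/N),
\]
where the second identity is the mirror image of the first. Taking traces shows that $(\bar\alpha,\bar\beta)$ solves \eqref{sub} up to $O(1/N)$. Lemma~\ref{l:sub}(i) then gives $\EE\Del=O(1/N)$. Together with \eqref{L4}, this implies, for deterministic $\Km$ and $\Tm=O(1)$,
\begin{equation}\label{L4D}
\norm{\tr(\Km\Del)}_{L^4}\le CN^{-1/2}\fro\Km,\qquad \norm{\phi_N(\Tm\Del)}_{L^4}\le C/N\;.
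\end{equation}

\subsection{The Product of Two Inverses}
Put $\hat a\doteq\phi_N(\Em_A\Em_{A'})$ and $\hat b\doteq\phi_N(\Em_B\Em_{B'})$, where the primed matrices belong to the pair $(\Am',\Bm')$. Then $r=\hat a\hat b$, and $|r|\le\sqrt{\rho\rho'}\le1-c$.

\begin{lemma}\label{l:two}
For every deterministic $\Tm=O(1)$,
\[
\EE[\Del'\Tm\Del]=t\,\phi_N(\Rm'\Tm\Rm)\,\Rm'\Rm+O(1/N),\qquad t\doteq\frac{\hat a}{\chi\chi'(1-r)}\;.
\]
\end{lemma}
\begin{proof}
We have $\mathsf D(\Gm'\Tm\Gm)=(\mathsf D\Gm')\Tm\Gm+\frac1N\sum_\Zm\Zm\Gm'\Tm\,\partial_\Zm\Gm$. Apply \eqref{SD2} to both terms and take expectations. By \eqref{L4}, each normalized trace can be replaced by its mean at a cost $O(1/N)$. Since $\EE\Del$ and $\EE\Del'$ are $O(1/N)$, what remains is
\begin{equation}\label{nu}
\EE[\Del'\Tm\Del]=\nu(\Tm)\Rm'\Rm+O(1/N),\qquad \nu(\Tm)\doteq\frac1{\chi'}\,\EE\phi_N(\Del'\Tm\Del\Rm^{-1})\;.
\end{equation}
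Transposition and cyclicity give $\phi_N(\Del'\Tm\Del\Rm^{-1})=\phi_N(\Tm^\top\Del'\Rm^{-1}\Del)$. Using \eqref{nu} with $\Rm^{-1}$ in place of $\Tm$, we obtain
\[
\nu(\Tm)=t_0\,\phi_N(\Rm'\Tm\Rm)+O(1/N),\qquad t_0\doteq\nu(\Rm^{-1})/\chi'\;.
\]

It remains to identify $t_0$. Let
\[
u\doteq\phi_N(\Rm'\Rm)=\chi\chi'(1+\hat b),\qquad \tilde u\doteq\phi_N(\widetilde\Rm'\widetilde\Rm)=\chi\chi'(1+\hat a),\qquad \eta\doteq\EE\phi_N(\Gm'\Gm)\;.
\]
All three lie in $[c,C]$. We have shown that $\EE\phi_N(\Gm'\Tm\Gm)=(1+t_0u)\phi_N(\Rm'\Tm\Rm)+O(1/N)$. The choice $\Tm=\Id$ gives $1+t_0u=\eta/u+O(1/N)$. The choice $\Tm=\Rm'^{-1}$ and its mirror image then give
\[
\EE\phi_N(\Gm'\Rm'^{-1}\Gm)=\frac{\chi\eta}u+O(1/N),\qquad
\EE\phi_N(\widetilde\Gm'\widetilde\Rm'^{-1}\widetilde\Gm)=\frac{\chi\eta}{\tilde u}+O(1/N)\;.
\]
Since $\Rm'^{-1}+\Om^\top\widetilde\Rm'^{-1}\Om=\Gm'^{-1}+\Id/\chi'$, the left-hand sides add up to $\chi+\eta/\chi'+O(1/N)$. Hence
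\[
\frac1\eta=\frac1u+\frac1{\tilde u}-\frac1{\chi\chi'}+O(1/N)=\frac{1-r}{u(1+\hat a)}+O(1/N)\;.
\]
This gives $t_0u=\hat a(1+\hat b)/(1-r)+O(1/N)$, that is, $t_0=t+O(1/N)$.
\end{proof}

\subsection{The Covariance with the Log-Determinant}
A direct computation of the covariance in Proposition~\ref{p:cov} would involve three inverses. We avoid this by first treating a primitive of $\tr(\Km'\Gm')$.

\begin{lemma}\label{l:logdet}
For symmetric $\Km$ with $\fro\Km\le1$,
\[
\Cov\bigl(\tr(\Km\Gm),\log\det(\Mm'+\Bm')\bigr)=\frac{2\langle\dot\Phi,\Phi'\rangle}{1-r}+O(N^{-3/2})\;.
\]
\end{lemma}
\begin{proof}
Let $f$ be the centered version of $\log\det(\Mm'+\Bm')$, and put $\Um\doteq N\EE[f\Gm]=N\EE[f\Del]$. The covariance equals $\phi_N(\Km\Um)$. By \eqref{der} and \eqref{shift},
\[
\partial_\Zm f=\tr(\Sm\Zm),\qquad \Sm\doteq\Gm'\Mm'-\Mm'\Gm'=\Rm'^{-1}\Del'-\Del'\Rm'^{-1}\;.
\]
Since $\fro\Sm\le C\sqrt N$, \eqref{conc} gives $\norm f_{L^4}\le C$. Since $\Sm$ is skew-symmetric, $\sum_\Zm(\partial_\Zm f)\Zm=-2\Sm$. The identity $\EE\,\mathsf D(f\Gm)=\bm0$ and Lemma~\ref{l:two} therefore give
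\begin{equation}\label{ld1}
N\EE[f\,\mathsf D\Gm]=2\EE[\Sm\Gm]=2t\,(u\Rm-\chi\Rm'\Rm)+O(1/N)\;.
\end{equation}
On the other hand, \eqref{SD2} with $\Ym=\Id$ reads
\[
\mathsf D\Gm=\chi\Rm^{-1}\Del-\phi_N(\Del\Rm^{-1})\Rm+\Jm,\qquad
\Jm\doteq\phi_N(\Del)\Rm^{-1}\Del-\phi_N(\Del\Rm^{-1})\Del+\frac1N\Wm_\Id\;.
\]
For every deterministic $\Lm$ with $\fro\Lm=1$, we have $|\EE[f\tr(\Lm\Jm)]|\le CN^{-3/2}$. For the first two terms of $\Jm$, this follows from H\"older's inequality and \eqref{L4D}. For the last, it follows from \eqref{L4} and $\EE f=0$. Thus $N\EE[f\Jm]=O_\phi(1/N)$. Insert this into \eqref{ld1} and multiply on the left by $\Rm/\chi$. The function $f$ is unchanged by the mirror symmetry, so for some scalars $y,\tilde y$ we obtain
\begin{equation}\label{Uform}
\Um=-2t\,\Rm\Rm'\Rm+y\Rm^2+O_\phi(1/N),\qquad
\widetilde\Um=-2\tilde t\,\widetilde\Rm\widetilde\Rm'\widetilde\Rm+\tilde y\widetilde\Rm^2+O_\phi(1/N)\;.
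\end{equation}
The exact identities $\phi_N(\Gm)=\phi_N(\widetilde\Gm)$ and $\phi_N(\Bm\Gm)+\phi_N(\Am\widetilde\Gm)=1$ give two constraints:
\begin{equation}\label{constraints}
\phi_N(\Um)=\phi_N(\widetilde\Um),\qquad \phi_N(\Bm\Um)+\phi_N(\Am\widetilde\Um)=0\;.
\end{equation}

We now exhibit an exact solution of \eqref{Uform} and \eqref{constraints}. Let
\[
\mathcal C(\Am,\Bm)\doteq-2\log\bigl(1-\langle\Phi(\Am,\Bm),\Phi'\rangle\bigr),
\]
and let $\Vm$ and $\widetilde\Vm$ be its gradients in $\Bm$ and in $\Am$, for the inner product $\phi_N(\Sm\Tm)$ on symmetric matrices. Then $\phi_N(\Km\Vm)=2\langle\dot\Phi,\Phi'\rangle/(1-r)$. By \eqref{dots} and $\Em_{B'}=\Rm'/\chi'-\Id$, the matrix $\Vm$ equals $-2t\Rm\Rm'\Rm$ plus a multiple of $\Rm^2$. The mirror statement holds for $\widetilde\Vm$. By \eqref{sub}, $\Phi$ is invariant under both
\[
(\Am,\Bm)\mapsto(\Am+s\Id,\Bm-s\Id)\qquad\text{and}\qquad(\Am,\Bm)\mapsto(e^s\Am,e^s\Bm)\;.
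\]
Differentiating at $s=0$ shows that $(\Vm,\widetilde\Vm)$ satisfies \eqref{constraints}.

Consequently, $\Um-\Vm=x\Rm^2+O_\phi(1/N)$ and $\widetilde\Um-\widetilde\Vm=\tilde x\widetilde\Rm^2+O_\phi(1/N)$, with scalars that satisfy
\[
x\,\phi_N(\Rm^2)-\tilde x\,\phi_N(\widetilde\Rm^2)=O(1/N),\qquad
x\,\phi_N(\Bm\Rm^2)+\tilde x\,\phi_N(\Am\widetilde\Rm^2)=O(1/N)\;.
\]
The four traces lie in $[c,C]$, so this system has determinant at least $c$. Hence $x=O(1/N)$ and $\Um-\Vm=O_\phi(1/N)$. By the Cauchy--Schwarz inequality, $|\phi_N(\Km(\Um-\Vm))|\le CN^{-3/2}$.
\end{proof}

\subsection{Differentiating the Log-Determinant}
By bilinearity we may assume that $\fro\Km=\fro{\Km'}=1$. For $0\le s\le1/(2\Lambda)$, the matrix $\Bm'+s\Km'$ lies in $\mathcal S_{2\Lambda}$. Let $\Gm_s'$ and $\Phi_s'$ belong to the pair $(\Am',\Bm'+s\Km')$, and put
\[
\psi(s)\doteq\Cov\bigl(\tr(\Km\Gm),\log\det(\Mm'+\Bm'+s\Km')\bigr)-\frac{2\langle\dot\Phi,\Phi_s'\rangle}{1-\langle\Phi,\Phi_s'\rangle}\;.
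\]
Then $\psi'(0)$ is the difference to be bounded in Proposition~\ref{p:cov}, and $|\psi|\le CN^{-3/2}$ by Lemma~\ref{l:logdet}.

We also have $|\psi''|\le C/N$. The second derivative of the first term is $-\Cov(\tr(\Km\Gm),\tr(\Km'\Gm_s'\Km'\Gm_s'))$, which is $O(1/N)$ by \eqref{L4}. In the second derivative of the other term, each summand contains $\dot\Phi$ and at least one derivative of $\Phi_s'$. It is therefore $O(1/N)$ by Lemma~\ref{l:sub}(ii). Taylor's formula with $s=N^{-1/4}/(2\Lambda)$ gives
\[
|\psi'(0)|\le\frac{|\psi(s)-\psi(0)|}s+\frac s2\sup|\psi''|\le CN^{-5/4}\;.
\]
This proves Proposition~\ref{p:cov}. \qed

\section{Outlook}\label{s:out}
For test matrices of bounded rank, we have determined the order of the worst error but not its constant. The comparison error in Lemma~\ref{l:comp} is then of the same order as the maximum over $\Pi(\Bm)$, and the constant need not be that of a Gaussian model. When $\Bm$ takes more than two values, Theorem~\ref{th:parisi}(i) reduces the problem to a Gaussian spin glass with a prescribed distribution of spins. We have not evaluated its limit.

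Our results concern the worst diagonal. They do not say that a particular inference algorithm attains it. It would be interesting to know which part of the constant $\mathcal P(\kappa,\mu)$ can be reached in polynomial time, as is studied for the Gaussian model in \cite{Sellke}.

\appendix
\section{Proof of Lemma~\ref{l:sub}}\label{a:sub}
(i) We have $h_\Bm(x)=\phi_N(\Bm(\Bm+x\Id)^{-1})/\phi_N((\Bm+x\Id)^{-1})$. This is a weighted average of the eigenvalues of $\Bm$, so it lies in $[1/\Lambda,\Lambda]$. For $x$ in this interval, put $\Ym\doteq x(\Bm+x\Id)^{-1}$ and $y\doteq\phi_N(\Ym)$. The spectrum of $\Ym$ lies in $[c,1-c]$, so
\[
0\le\frac{x\,h_\Bm'(x)}{h_\Bm(x)}=\frac{\phi_N(\Ym^2)-y^2}{y(1-y)}=1-\frac{\phi_N(\Ym-\Ym^2)}{y(1-y)}\le1-c\;.
\]
Thus $h_\Bm$ and $h_\Am$ are contractions of $[1/\Lambda,\Lambda]$ in the metric $|\log x-\log x'|$, with a constant depending only on $\Lambda$. This gives existence, uniqueness and stability. At the solution,
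\[
\rho=\frac{\beta\,h_\Am'(\beta)}{h_\Am(\beta)}\cdot\frac{\alpha\,h_\Bm'(\alpha)}{h_\Bm(\alpha)}\le1-c\;.
\]
Smoothness follows from the implicit function theorem.

(ii) Differentiating $\beta=h_{\Bm+s\Km}(\alpha)$ and $\alpha=h_\Am(\beta)$ gives $\dot\beta=b\dot\alpha+\phi_N(\Rm^2\Km)/\chi^2$ and $\dot\alpha=a\dot\beta$. Moreover,
\[
\dot\Rm=-\Rm(\Km+\dot\alpha\Id)\Rm,\qquad \dot{\widetilde\Rm}=-\dot\beta\widetilde\Rm^2,\qquad \dot\chi=-\chi^2(\dot\alpha+\dot\beta)\;.
\]
This proves \eqref{dots}. Now let $\fro\Km\le1$. For $j+l\le2$, the derivatives $\partial_s^j\partial_x^lh_{\Bm+s\Km}(x)$ at $(0,\alpha)$ are $O(N^{-j/2})$. Hence $\dot\alpha$ and $\dot\beta$ are $O(N^{-1/2})$. A second differentiation gives $\ddot\beta=b\ddot\alpha+O(1/N)$ and $\ddot\alpha=a\ddot\beta+O(1/N)$, so $\ddot\alpha$ and $\ddot\beta$ are $O(1/N)$. Finally,
$\ddot\Rm=2\Rm(\Km+\dot\alpha\Id)\Rm(\Km+\dot\alpha\Id)\Rm-\ddot\alpha\Rm^2$ and
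$\ddot{\widetilde\Rm}=2\dot\beta^2\widetilde\Rm^3-\ddot\beta\widetilde\Rm^2$.
The first and second derivatives of $\Em_A$ and $\Em_B$ are therefore $O_\phi(N^{-1/2})$, which gives the bounds on $\dot\Phi$ and $\ddot\Phi$.

(iii) By \cite[Section~2]{CO}, the equations \eqref{sub} for the limiting distributions have a positive solution whose first component is $-z^\star$. As in (i), it lies in $[1/\Lambda,\Lambda]^2$. It solves the finite-$N$ equations up to $o(1)$, so $(\alpha,\beta)$ converges to it by stability. Then $\rho$ and $\tau$ converge as well, and their limits are identified in \cite[Appendix~B]{CO}. \qed

\section{Proof of Lemma~\ref{l:gs}}\label{a:gs}
On $\{\pm1\}^N$, the process $H_\kappa$ is a sum of three independent parts. They are a random constant of variance at most $N$, an i.i.d.\ $\mathcal N(0,\kappa(1-\kappa))$ external field, and a mixed $p$-spin Hamiltonian with $p\ge2$ and exponentially decaying coefficients. We use the zero-temperature Parisi formula \cite{Tal,Pan,AC,CHL}, in the form with a random field stated in \cite[Theorem~1]{Sellke}. It says that, for each $\zeta\in\RR$,
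\begin{equation}\label{GS}
e_N(\zeta)\doteq\frac1N\max_{\sv\in\{\pm1\}^N}\Bigl(H_\kappa(\sv)+\zeta\sum_is_i\Bigr)\longrightarrow e_\kappa(\zeta)\quad\text{in probability.}
\end{equation}
We also use the bound $|\partial_x\Psi_\gamma|\le1$ \cite[Proposition~2.7]{Sellke}.

The function $e_\kappa$ is convex by \eqref{GS}. By Gaussian integration by parts, each function under the infimum in \eqref{ekappa} has second derivative in $\zeta$ at most $(\kappa(1-\kappa))^{-1/2}$. Thus $e_\kappa$ is also semiconcave, and hence continuously differentiable. Since $|\zeta|\le e_\kappa(\zeta)\le|\zeta|+e_\kappa(0)$, there is a $\zeta$ with $e_\kappa'(\zeta)=\mu$. For this $\zeta$, convexity gives $\mathcal P(\kappa,\mu)=e_\kappa(\zeta)-\zeta\mu$.

The upper bound is immediate from $\frac1N\max_{S_N}H_\kappa\le e_N(\zeta)-\zeta\mu_N$. For the lower bound, let $\sv^*$ attain $e_N(\zeta)$. Its magnetization is a subgradient of the convex function $e_N$ at $\zeta$, so it converges in probability to $e_\kappa'(\zeta)=\mu$. It follows that $H_\kappa(\sv^*)/N\to\mathcal P(\kappa,\mu)$ and that the Hamming distance from $\sv^*$ to $S_N$ is $o(N)$, both in probability.

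If $\sv$ and $\sv'$ are at Hamming distance at most $\delta N$, then $H_\kappa(\sv)-H_\kappa(\sv')$ has variance at most $4\xi_\kappa'(1)\delta N$. There are at most $4^N$ such pairs, so the expected maximum of these increments is at most $CN\sqrt{\xi_\kappa'(1)\delta}$. Letting $N\to\infty$ and then $\delta\to0$ shows that $\frac1N\max_{S_N}H_\kappa\to\mathcal P(\kappa,\mu)$ in probability. By Gaussian concentration, the expectations converge to the same limit. \qed

\begin{thebibliography}{99}
\bibitem{CO} B.~\c{C}akmak and M.~Opper, ``Inverse of a sum of random matrices: A dynamical mean-field approach,'' arXiv:2609.21140, 2026.
\bibitem{CO18} B.~\c{C}akmak and M.~Opper, ``Expectation propagation for approximate inference: Free probability framework,'' in \emph{Proc. IEEE ISIT}, 2018.
\bibitem{PV} L.~Pastur and V.~Vasilchuk, ``On the law of addition of random matrices,'' \emph{Commun. Math. Phys.}, vol.~214, 2000.
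\bibitem{Kargin} V.~Kargin, ``Subordination for the sum of two random matrices,'' \emph{Ann. Probab.}, vol.~43, 2015.
\bibitem{BES} Z.~Bao, L.~Erd\H{o}s, and K.~Schnelli, ``Local law of addition of random matrices on optimal scale,'' \emph{Commun. Math. Phys.}, vol.~349, 2017.
\bibitem{JSS} D.~Jekel, J.~S. Sandhu, and J.~Shi, ``Potential Hessian ascent: The Sherrington--Kirkpatrick model,'' arXiv:2408.02360, 2024.
\bibitem{DLSS} E.~Davies, H.~Lee, J.~S. Sandhu, and J.~Shi, ``Potential Hessian ascent III: Sampling the Sherrington--Kirkpatrick model at $\beta<1/2$,'' arXiv:2605.03718, 2026.
\bibitem{AGZ} G.~W. Anderson, A.~Guionnet, and O.~Zeitouni, \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.
\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{Ch05} S.~Chatterjee, ``An error bound in the Sudakov--Fernique inequality,'' arXiv:math/0510424, 2005.
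\bibitem{NPV} I.~Nourdin, G.~Peccati, and F.~Viens, ``Comparison inequalities on Wiener space,'' \emph{Stochastic Process. Appl.}, vol.~124, 2014.
\bibitem{Ch09} S.~Chatterjee, ``Fluctuations of eigenvalues and second order Poincar\'e inequalities,'' \emph{Probab. Theory Related Fields}, vol.~143, 2009.
\bibitem{Maurey} B.~Maurey, ``Construction de suites sym\'etriques,'' \emph{C. R. Acad. Sci. Paris}, vol.~288, 1979.
\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{RZ} D.~Russo and J.~Zou, ``Controlling bias in adaptive data analysis using information theory,'' in \emph{Proc. AISTATS}, 2016.
\bibitem{MP} J.~A. Mingo and M.~Popa, ``Real second order freeness and Haar orthogonal matrices,'' \emph{J. Math. Phys.}, vol.~54, 2013.
\bibitem{Sellke} M.~Sellke, ``Optimizing mean field spin glasses with external field,'' arXiv:2105.03506, 2021.
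\bibitem{Tal} M.~Talagrand, ``The Parisi formula,'' \emph{Ann. of Math.}, vol.~163, 2006.
\bibitem{Pan} D.~Panchenko, ``The Parisi formula for mixed $p$-spin models,'' \emph{Ann. Probab.}, vol.~42, 2014.
\bibitem{AC} A.~Auffinger and W.-K. Chen, ``Parisi formula for the ground state energy in the mixed $p$-spin model,'' \emph{Ann. Probab.}, vol.~45, 2017.
\bibitem{CHL} W.-K. Chen, M.~Handschy, and G.~Lerman, ``On the energy landscape of the mixed even $p$-spin model,'' \emph{Probab. Theory Related Fields}, vol.~171, 2018.
\end{thebibliography}
\end{document}
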